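# Label Trees for Instance-Optimal Mode Estimation with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode estimation with partial feedback is the task of finding the most probable of $m$ labels when the labels of i.i.d. examples are hidden, and one can only ask whether the label of an example belongs to a chosen set. The best known bound on the number of such queries is asymptotic in the error probability $\delta$, and it exceeds the known lower bound by a factor of up to $\log m$. In this paper, we determine the optimal number of queries up to a universal constant, for every distribution with a unique mode, every $m$, and every $\delta\le 1/4$. We first show that any algorithm's queries about each example form a label tree, and we derive lower bounds from this representation. Next, we match these bounds by threshold search in a random label tree. An algorithm with no knowledge of the distribution pays one additional iterated-logarithm term, which cannot be avoided. Finally, we show that at constant confidence a single yes/no answer is worth as much as a full label, up to a constant factor and two explicit additive terms.

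## 1 Introduction

When the set of labels is large, obtaining a complete label is expensive. An annotator who cannot name the species in a photograph may still say whether it shows a bird. A label is then acquired through a sequence of yes/no questions, and the learner may stop asking once an example has become irrelevant (Hu et al., 2019).

Arnal et al. (2024) isolated the basic statistical problem of this setting. The learner must find the mode of an unknown distribution, which is the Bayes prediction for a single instance, and pays for every question. A naive solution labels each example fully with $\lceil\log m\rceil$ queries. Arnal et al. improved on it with a sequence of algorithms based on entropy coding, truncated search, and elimination. To our knowledge, the optimal number of queries has remained open, both as $\delta\to0$ and for fixed $\delta$.

We settle this problem with label trees that resemble *probabilistic label trees* (PLTs), analyzed by Jasinska-Kobus et al. (2020) for extreme classification. A PLT associates with each node the event that the label lies below it, and factorizes probabilities along paths by the chain rule. A node is at least as probable as any of its labels, so a search for labels above a threshold can discard whole subtrees. The node events are exactly the questions allowed under partial feedback. A similar factorization appears in our lower bounds and a similar thresholding rule in our upper bound.

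### 1.1 Main contribution

Let $\eta_1>\eta_2\ge\dots\ge\eta_m$ be the sorted label probabilities, and let $\Delta_j=\sqrt{\eta_1}-\sqrt{\eta_j}$. Below we describe the results and relate them to earlier work.

#### 1.1.1 The optimal number of queries

We prove that the optimal expected number of queries is, up to a universal constant,

$$
\log m\;+\max_{j\ge2:\ \eta_j\ge\eta_1/2}\frac{\log j}{\Delta_j^2}\;+\;\Big(\frac1{\Delta_2^2}+\log\frac2{\eta_1}\sum_{j\ge2}\frac{\eta_j}{\Delta_j^2}\Big)\ln\frac1\delta .
$$

The closest result concerns the Set Elimination algorithm of Arnal et al. (2024). In our notation, their bound is of the order of the last term, plus a remainder that is $o(\ln(1/\delta))$ for a fixed distribution. The known lower bound, of order $\Delta_2^{-2}\ln(1/\delta)$, counts only examples and already holds with full labels (Shah et al., 2020). Our result shows that the leading term of Set Elimination is optimal, and it gives the optimal remainder. At constant $\delta$, this remainder can be the dominant part of the cost.

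#### 1.1.2 Lower bounds

An algorithm may return to an example many times, depending on what it has learned from the others. Nevertheless, once the other examples are fixed, its questions about this example form a label tree. The cost of the tree is at least the entropy of its leaves. The tree is informative about a label only if the leaf containing that label has small probability. Comparing these two quantities gives the factor $\log(2/\eta_1)$.

The remaining ingredients come from the bandit literature. They are change of measure (Kaufmann et al., 2016) and optimality with respect to relabelings (Chen and Li, 2015; Simchowitz et al., 2017).

#### 1.1.3 The algorithm

We hash the labels into a tree, as in heavy-hitter sketches (Cormode and Muthukrishnan, 2005). We then search for a candidate and verify it, following the general scheme of Karnin (2016). The search is a form of sequential thresholding (Malloy and Nowak, 2014), and the verification is a relative of Set Elimination.

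The new element is a small *pilot subtree*, which can be examined at constant cost per example. It supplies the threshold for the search and signals when the budget is large enough. It also tells the verification at which sample sizes to spend its error probability. As a result, the bound has no gap-entropy term of the kind found in best-arm identification (Chen et al., 2017).

### 1.2 Organization of the paper

Section 2 defines the problem and states the main theorem. Section 3 connects queries with label trees. Section 4 gives the lower bounds, and Section 5 gives the algorithm and the comparison with full feedback. Section 6 is a summary. The more technical proofs are in the appendices.

## 2 Problem statement

Let $\mathcal L=[m]$, $m\ge2$, be the set of labels, and let $\eta$ be a distribution on $\mathcal L$ with a unique mode. We write $\eta(S)=\sum_{j\in S}\eta_j$. Examples $i=1,2,\dots$ have hidden labels $Y_i$ drawn independently from $\eta$. A *query* is a pair $(i,S)$ with $S\subseteq\mathcal L$, and its answer says whether $Y_i\in S$.

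An algorithm chooses queries adaptively, possibly at random, and eventually outputs a label. We denote by $Q$ the number of its queries and by $M\le Q$ the number of distinct examples queried. It is *$\delta$-correct* if, for every distribution with a unique mode, it halts almost surely and outputs the mode with probability at least $1-\delta$. We always assume $0<\delta\le1/4$.

The *cost* of an algorithm on $\eta$ is the maximum of $\mathbb E[Q]$ over all relabelings of $\eta$. Let $Q^*(\eta,\delta)$ be the infimum of this cost over all $\delta$-correct algorithms. The infimum includes algorithms tuned to the sorted probabilities of $\eta$.

In the analysis we number the labels so that $\eta_1>\eta_2\ge\dots\ge\eta_m$. A label $j\ge2$ is *close* if $\eta_j\ge\eta_1/2$. We write $\log$ for the binary logarithm, and all constants in $O(\cdot)$ and $\asymp$ are universal. With $L=\log(2/\eta_1)$, define

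$$
A=\frac1{\Delta_2^2}+L\sum_{j\ge2}\frac{\eta_j}{\Delta_j^2},\qquad
B=\max_{j\text{ close}}\frac{\log j}{\Delta_j^2},\qquad
R=\frac1{\Delta_2^2}\log\log\frac{4\eta_1}{\Delta_2^2},
$$

where $B=0$ if no label is close. We will use that

$$
A\ge\frac{L}{2\eta_1},\qquad \Delta_j\ge\frac{\sqrt{\eta_1}}4\quad\text{if } j\ge2\text{ is not close}. \tag{1}
$$

The first inequality follows from $\Delta_j^2\le\eta_1$. Use the sum in $A$ if $\eta_1\le1/2$, and the first term of $A$ otherwise.

**Theorem 1.** *For any $\eta$ with a unique mode and any $\delta\le1/4$,*

$$
Q^*(\eta,\delta)\asymp\log m+B+A\ln\frac1\delta .
$$

*Moreover, there is a $\delta$-correct algorithm, given only $m$ and $\delta$, whose cost on every such $\eta$ is $O(Q^*(\eta,\delta)+R)$.*

Proposition 1 below shows that the term $R$ is necessary in the second statement. Table 1 shows that each of the three terms of $Q^*$ can dominate.

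| Distribution | Order of $Q^*(\eta,\delta)$ |
|---|---|
| $\eta_1=3/4$ | $\log m+\log\frac1\delta$ |
| $\lfloor\sqrt m\rfloor$ labels at $(1-\varepsilon)\eta_1$, the rest at $\eta_1/4$ | $\frac m{\varepsilon^2}\big(\log m+\log\frac1\delta\big)$ |
| All other labels at $(1-\varepsilon)\eta_1$ | $\frac m{\varepsilon^2}\log m\cdot\log\frac1\delta$ |

*Table 1: Instances of Theorem 1, for $m\ge4$ and $0<\varepsilon\le1/\log m$.*

## 3 Label trees and queries

### 3.1 The label tree of an example

Fix the random seed of an algorithm and all hidden labels except $Y_i$. The run then depends only on the answers about example $i$, so the queries about this example form a binary label tree. Let $\Pi_i$ be the partition of $\mathcal L$ in which two labels share a part if, as values of $Y_i$, they give the same transcript. Let $I_i$ indicate that example $i$ is queried.

Neither $\Pi_i$ nor $I_i$ depends on $Y_i$, and $\Pi_i=\{\mathcal L\}$ if $I_i=0$. We write $x_{ij}$ for the probability under $\eta$ of the part of $\Pi_i$ containing $j$, and set

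$$
\mathrm{KL}_i(\eta')=\sum_{S\in\Pi_i}\eta(S)\ln\frac{\eta(S)}{\eta'(S)} .
$$

**Lemma 1.** *Let $\mathbb E_\eta[Q]<\infty$, and let the support of $\eta'$ contain that of $\eta$. Let $E$ be the event that the algorithm outputs label 1. Then*

$$
\sum_i\mathbb E_\eta\Big[\sum_j\eta_j\log\frac1{x_{ij}}\Big]\le\mathbb E_\eta[Q], \tag{2}
$$

$$
\sum_i\mathbb E_\eta[\mathrm{KL}_i(\eta')]\ge\mathbf P_\eta(E)\ln\frac1{\mathbf P_{\eta'}(E)}-\ln2. \tag{3}
$$

*Proof.* Condition on the seed and on the other examples. The strings of answers about example $i$ form a prefix code for $\Pi_i$. Their expected length is therefore at least the entropy of $\Pi_i$, which is the inner sum in (2). Summing over $i$ proves (2).

For a finite transcript, let $S_i$ be the set of labels consistent with the answers about example $i$. This is the part of $\Pi_i$ containing $Y_i$. Along the path of each example the conditional probabilities of the answers multiply to $\eta(S_i)$, so given the seed the transcript has probability $\prod_i\eta(S_i)$. Hence the divergence between the laws of the seed and transcript under $\eta$ and $\eta'$ is

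$$
\mathbb E_\eta\sum_i\ln\frac{\eta(S_i)}{\eta'(S_i)}.
$$

The summands are almost surely bounded by a constant depending on $\eta$ and $\eta'$, and at most $Q$ of them are nonzero. We may thus exchange the sum and the expectation. Conditioning as above then gives the left-hand side of (3). By data processing, this is at least the divergence between Bernoulli laws with means $\mathbf P_\eta(E)$ and $\mathbf P_{\eta'}(E)$. Since binary entropy is at most $\ln 2$, (3) follows. ∎

### 3.2 Random label trees

In a *random label tree*, each label receives an infinite code word of independent fair bits. A node is a finite bit string, and we identify it with the set of labels whose code words start with that string. *Sending an example to depth $d$* means finding its node at that depth, which takes $d$ queries.

The probability of a node is at least that of its most probable label (see Proposition 1 in Jasinska-Kobus et al., 2020). In a random tree this bound quickly becomes tight. Define

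$$
\mathrm{ex}(S)=\eta(S)-\max_{j\in S}\eta_j,\qquad \mathrm{ex}(\emptyset)=0,\qquad D(x)=\lceil4\log x\rceil+20 .
$$

Note that $\mathrm{ex}(S)\le\mathrm{ex}(S')$ if $S\subseteq S'$.

**Lemma 2.** *With probability at least $0.996$, for all $x\ge1$, every node $v$ at depth $D(x)$ satisfies $\mathrm{ex}(v)\le1/x$.*

*Proof.* Let $W_d$ be the sum of $\eta_j\eta_{j'}$ over ordered pairs of distinct labels that share a node at depth $d$. Then $\mathbb E[W_d]\le2^{-d}$. By Markov's inequality, $W_d\le2^{10-d/2}$ for all $d$, except with probability at most $\sum_{d\ge0}2^{-10-d/2}<0.004$. For a node $v$ at depth $d$,

$$
\mathrm{ex}(v)^2\le\eta(v)\,\mathrm{ex}(v)\le\eta(v)^2-\sum_{j\in v}\eta_j^2\le W_d .
$$

Thus $\mathrm{ex}(v)\le2^{5-d/4}$. ∎

### 3.3 Estimation of node probabilities

Let $\mathcal V$ be a family of disjoint label sets. A *scan of $\mathcal V$ of length $t$* takes a Poisson$(t)$ number of fresh examples. For each, it asks whether the label lies in $\bigcup\mathcal V$, and if so it finds the set by binary search. The expected number of queries is at most

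$$
t\,\Big(1+\eta\big(\textstyle\bigcup\mathcal V\big)\lceil\log|\mathcal V|\rceil\Big). \tag{4}
$$

A scan of an empty family does nothing. If $X_S$ examples fall in $S\in\mathcal V$, the *score* of $S$ is $Z_S=\sqrt{X_S/t}$. For $x>0$ and either choice of sign,

$$
\mathbf P\Big(\pm\big(Z_S-\sqrt{\eta(S)}\big)\ge x\Big)\le e^{-tx^2}. \tag{5}
$$

Indeed, $X_S$ is Poisson with mean $\mu=t\eta(S)$, and its Chernoff exponent at $y$ is $y\ln(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. Since the examples are fresh, (4) and (5) hold conditionally on everything preceding the scan.

## 4 Lower bounds

An algorithm can be *symmetrized* by first permuting the label names uniformly at random. This preserves $\delta$-correctness and replaces $\mathbb E[Q]$ and $\mathbb E[M]$ by their averages over relabelings. It is therefore enough to consider symmetrized algorithms.

**Theorem 2.** *For any $\eta$ with a unique mode and any symmetrized $\delta$-correct algorithm with $\mathbb E[Q]<\infty$:*

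*(a) $\mathbb E[Q]\ge\frac1{256}A\ln\frac1\delta$ and $\mathbb E[M]\ge\frac1{64}\Delta_2^{-2}\ln\frac1\delta$;*

*(b) $\mathbb E[M]\ge B/24$;*

*(c) $\mathbb E[Q]\ge\frac18\log m$.*

We prove (a) here, as it closes the gap described in the introduction. Parts (b) and (c) are proved in Appendix A.

*Proof of (a).* Fix $j\ge2$ and let $u=2(\eta_1-\eta_j)$, so that $u^2\le16\eta_1\Delta_j^2$. Obtain $\eta'$ by adding mass $u$ to label $j$ and dividing by $1+u$. Its unique mode is $j$. Hence the right-hand side of (3) is at least

$$
\tfrac34\ln\tfrac1\delta-\ln2\ \ge\ \kappa:=\tfrac14\ln\tfrac1\delta.
$$

Write $x=x_{ij}$. Since $x\ge\eta_j$, we have $x+u\ge\max\{x,\eta_1\}$. Using $z/(1+z)\le\ln(1+z)\le z$, and taking limits if $x=0$, we get

$$
\mathrm{KL}_i(\eta')=\ln(1+u)-x\ln\Big(1+\frac ux\Big)\le\frac{u^2}{x+u}\le16\Delta_j^2\min\Big\{1,\frac{\eta_1}x\Big\}.
$$

The divergence is zero if $I_i=0$, so (3) gives

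$$
\frac{\kappa}{16\Delta_j^2}\le\sum_i\mathbb E\Big[I_i\min\Big\{1,\frac{\eta_1}{x_{ij}}\Big\}\Big]. \tag{6}
$$

The right-hand side is at most $\mathbb E[M]$. Taking $j=2$ proves the bound on $\mathbb E[M]$.

Next, for all $x\in(0,1]$,

$$
L\min\{1,\eta_1/x\}\le2+\log(1/x).
$$

This is immediate for $x\le\eta_1$. For $x=z\eta_1$ with $z>1$, the left-hand side equals $(1+\log z+\log(1/x))/z$, and $(1+\log z)/z\le2$.

Multiply (6) by $L\eta_j$, sum over $j\ge2$, and apply this inequality and (2):

$$
\frac{\kappa L}{16}\sum_{j\ge2}\frac{\eta_j}{\Delta_j^2}\le2\,\mathbb E[M]+\mathbb E[Q]\le3\,\mathbb E[Q].
$$

Adding $\kappa/(16\Delta_2^2)\le\mathbb E[Q]$ gives $\kappa A\le64\,\mathbb E[Q]$. ∎

This proof uses correctness only on $\eta$ and on $m-1$ explicit perturbations of it. It therefore also applies to fixed-budget algorithms whose error on these distributions is at most $\delta$.

The next result transfers a theorem of Farrell (1964) to our setting. Its proof is also in Appendix A.

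**Proposition 1.** *Take a distribution whose largest probability $b$ is shared by exactly two labels, and let $\eta^\varepsilon$ replace these probabilities by $b(1+\varepsilon)$ and $b(1-\varepsilon)$. There is a universal $c>0$ such that every $\delta$-correct algorithm has cost at least $c\,R(\eta^\varepsilon)$ along some sequence $\varepsilon\downarrow0$.*

On this family $\log m+B+A\ln(1/\delta)=o(R)$ as $\varepsilon\to0$. Thus no single algorithm attains $O(Q^*)$ on all distributions.

## 5 Tree search for the mode

The algorithm consists of independent *attempts*. An attempt builds a tree, searches it for a candidate, and verifies the candidate. Only the verification depends on $\delta$. The other steps need to succeed only with constant probability.

An attempt has an integer parameter $h$, which is a guess of $\log\Delta_2^{-2}$ and affects only the cost. We put

$$
\ell(t)=8+2\ln(1+|\log t-h|),\qquad\text{so that}\qquad\sum_{r\in\mathbb Z}e^{-\ell(2^r)}\le10^{-3}. \tag{7}
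$$

Costs will be expressed through

$$
F=A+B+\Delta_2^{-2}\ln\big(2+|h-\log\Delta_2^{-2}|\big).
$$

The lemmas of this section are proved in Appendix B.

### 5.1 Tree structure

We first find the rough order of $\eta_1$.

**Algorithm 1: Scale**

> Draw a random label tree, used only here. For $r=1,2,\dots$:
>
> 1. Send $2^r$ fresh examples to depth $D(2^{r+10}r^3)$. Let $\mathcal W$ be the set of nodes reached.
> 2. Ask for each of $r2^r$ fresh examples whether its label lies in $\bigcup\mathcal W$. If at least $2^r$ do, return $J=r$.
> 3. Otherwise, find the node of each such example by binary search. If some node receives at least $r$ of them, return $J=r$.

Given $J$, we set

$$
\tau=2^{-2J-14},\qquad D_0=D(\tau^{-4}),\qquad k=2^{\lceil J/2\rceil},\qquad K=2^{11}k,
$$

and let $\Lambda$ be the least power of two larger than $D_0$. We draw a new random label tree and reserve a *pool* of $\tau^{-2}$ fresh examples. The *pilot* $w$ is the all-zero node at depth $\log k+8$, which is less than $D_0$.

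For $t\ge1$ we define a partition $\mathcal P_t$ of the labels into *cells*, omitting empty ones.

- If $t\le\tau^{-4}$, the cells are the nodes at depth $D_0$.
- If $t>\tau^{-4}$, we send the pool to depth $D(t)$. The cells are the nodes reached, together with what remains of each node at depth $D_0$ after removing them.

Thus the tree is deepened only where the pool has found labels. There are fewer than $2^\Lambda$ cells for every $t$, and each is contained in $w$ or disjoint from it. Building $\mathcal P_t$ takes at most $\sqrt t\,D(t)=O(t)$ queries.

For the analysis, let $a_j=\sqrt{\max\{\eta_j,\tau\}}$, with $a_j=\sqrt\tau$ for $j>m$. Let $a_w$ be the maximum of $\sqrt\tau$ and all $a_j$ with $j\in w$. We write $d_j=a_1-a_j$ and $d_w=a_1-a_w$.

**Lemma 3.** *With probability at least $0.96$ the following hold, in which case we call the setup regular:*

*(S1) $2^{-10}J^{-3}<2^J\eta_1<256$.*

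*(S2) For every $t\ge1$ and every nonempty subset $S$ of a cell of $\mathcal P_t$, with $j=\min S$, we have $\eta(S)\le\eta_j+\tau^4$ and $\sqrt{\eta(S)}\le a_j+t^{-1/2}$.*

*(S3) $d_k\le d_w\le d_K$ and $\eta(w)\le1/k$.*

*In a regular setup, Algorithm 1 has used $O(A)$ queries, and*

$$
\tau\le\eta_1/4,\qquad\Lambda=O(L),\qquad\Lambda=O(\log k),\qquad\Lambda K\eta_1=O(1). \tag{8}
$$

Property (S3) explains the size of the pilot. Fewer than $K$ labels lie above its level $a_w$, so by (4) and (8) they can all be followed at constant cost per example. On the other hand, its level is no higher than that of label $k$. Since $\Lambda=O(\log k)$, the term $B$ pays for separating that level from the mode.

### 5.2 Search

The search runs in stages with doubling budgets. A stage is abandoned if it would exceed $C_0N$ queries, where $C_0$ is a universal constant fixed in the proof of Lemma 4.

**Algorithm 2: Search**

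> For $N=\Lambda,2\Lambda,4\Lambda,\dots$, set $\gamma=\sqrt{\Lambda/N}$ and $\beta=\sqrt{\ell(N)/N}$, and run the following stage.
>
> 1. Build $\mathcal P_N$. Scan the cells inside $w$ with length $N$. Let $\theta$ be the maximum of $\sqrt\tau$ and their scores.
> 2. Set $\mathcal V=\mathcal P_N$. For $t=N/\Lambda,\,2N/\Lambda,\,4N/\Lambda,\dots,N$, scan $\mathcal V$ with length $t$ and keep only the cells with score at least $\theta+3\gamma$.
> 3. If $\mathcal V$ is empty, end the stage. Otherwise, scan $\mathcal V$ with length $N$ and let $V^*$ have the highest score.
> 4. Scan $\mathcal V$ again with length $N$. Return $(V^*,N)$ if $Z_{V^*}\ge\theta+11(\gamma+\beta)$ and $Z_{V^*}\ge Z_V+3\beta$ for all other $V\in\mathcal V$.

Step 2 starts with few examples and many cells, and ends with many examples and few cells. It may lose the mode if $N$ is too small. The first condition in step 4 prevents the algorithm from returning at such a stage.

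**Lemma 4.** *Given a regular setup, with probability at least $0.98$ Algorithm 2 uses $O(F)$ queries and returns $(V^*,N)$ with $1\in V^*$ and $\Lambda d_K^{-2}\le N\le2C_1F$, where $C_1$ is a universal constant.*

We then take fresh examples until one lies in $V^*$, and determine its label $\hat y$ with $\lceil\log m\rceil$ queries. This is the only step of an attempt whose cost involves $m$.

### 5.3 Verification

The verification is a threshold search in which the threshold is set by the score of $\hat y$.

**Algorithm 3: Verify$(\hat y,N,\delta)$**

> Set $U=\mathcal L\setminus\{\hat y\}$. For $s=0,1,\dots$:
>
> 1. Set $t_s=2^sN/\Lambda$ and $\lambda_s=\ln(1/\delta)+\min\{s+2,\ell(t_s)\}$.
> 2. Scan with length $t_s$ the set $\{\hat y\}$ and the nonempty sets $V\cap U$, $V\in\mathcal P_{t_s}$.
> 3. Remove from $U$ every scanned set $S$ with $Z_{\{\hat y\}}-Z_S\ge2\sqrt{\lambda_s/t_s}$.
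> 4. If $U$ is empty, output $\hat y$.

A wrong label is output only if the set containing the mode is removed. Correctness therefore needs no union bound over cells, and it does not depend on the quality of the tree.

**Lemma 5.** *(a) For any setup and any $N$, if $\hat y$ is not the mode, then Algorithm 3 outputs it with probability at most $\delta$.*

*(b) Given a regular setup, $\hat y=1$, and $N$ as in Lemma 4, with probability at least $0.99$ the algorithm halts within $O(F+A\ln(1/\delta))$ queries.*

### 5.4 Total number of queries

We can now prove the main theorem. Attempts are combined by the parallel simulation technique of Chen and Li (2015).

*Proof of Theorem 1.* The lower bound is Theorem 2.

Consider one attempt. By Lemma 5(a), it outputs a wrong label with probability at most $\delta$. Suppose that the setup is regular and $1\in V^*$. With probability at least $0.995$, an example in $V^*$ appears within $200/\eta_1=O(A)$ trials. By (S2), its label differs from 1 with probability at most $\tau^4/\eta_1<0.005$. Together with Lemmas 3–5, this shows that with probability at least $0.9$ the setup is regular and the attempt halts within

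$$
O\big(\log m+F+A\ln(1/\delta)\big) \tag{9}
$$

queries.

For the first statement, we take $h=\lceil\log\Delta_2^{-2}\rceil$, which gives $F=O(A+B)$. The error guarantee still holds on every distribution.

For the second statement, we take $h=J$. Let $y=\eta_1/\Delta_2^2\ge1$. By (S1),

$$
|J-\log\Delta_2^{-2}|\le\log y+3\log J+10 .
$$

If $y\ge\sqrt J$, the last term of $F$ is at most $\Delta_2^{-2}\ln(12+7\log y)=O(R)$. Otherwise, it is at most

$$
\frac{\sqrt J}{\eta_1}\ln(12+4\log J)=O(J/\eta_1)=O(A).
$$

Hence $F=O(A+B+R)$.

In either case, let $G\ge1$ be the resulting deterministic bound on (9). Run attempts $n=1,2,\dots$ on disjoint sequences of examples, with error parameters $\delta2^{-n}$. In epoch $e=1,2,\dots$, advance each attempt $n\le e$ until it halts or would exceed $2^{e-n}$ queries in total. Output the first answer obtained. The error probability is at most $\sum_n\delta2^{-n}=\delta$.

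The first $e$ epochs use fewer than $2^e$ queries. Independently of the others, attempt $n$ needs at most $(n+1)G$ queries with probability at least $0.9$. If it does, the whole algorithm halts within $2^{n+1}(n+1)G$ queries. Therefore

$$
\mathbb E[Q]\le\sum_{n\ge1}0.1^{\,n-1}\,2^{n+1}(n+1)\,G=O(G).
$$

This bound is the same for all relabelings of $\eta$. ∎

### 5.5 Relation to full feedback

Let $M^*(\eta,\delta)$ be defined like $Q^*(\eta,\delta)$, but for algorithms that observe complete labels and pay one unit per example.

**Corollary 1.** *For any $\eta$ with a unique mode,*

$$
Q^*(\eta,1/4)\asymp M^*(\eta,1/4)+\log m+\frac1{\eta_1}\log\frac2{\eta_1}.
$$

*Proof.* Clearly $Q^*\ge M^*$, and the other two terms are $O(Q^*)$ by Theorem 1 and (1).

Conversely, a full label can be simulated by $\lceil\log m\rceil$ queries on one example. The bounds on $\mathbb E[M]$ in Theorem 2 thus give $\Delta_2^{-2}+B=O(M^*)$. It remains to bound $L\sum_{j\ge2}\eta_j\Delta_j^{-2}$, which we split into three parts.

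- Labels that are not close contribute at most $16L/\eta_1$.
- Close labels $j\le2^{L/2}$ have total probability at most $2^{1-L/2}$, so they contribute $O(\Delta_2^{-2})$.
- The other close labels satisfy $L\Delta_j^{-2}\le2B$, so they contribute at most $2B$. ∎

At constant confidence, and apart from the two additive terms, a constant number of queries per example is therefore enough. This fails at high confidence. In the last row of Table 1, the empirical mode of $O(m\varepsilon^{-2}\log(m/\delta))$ full labels is correct with probability $1-\delta$, whereas under partial feedback $\log m$ and $\log(1/\delta)$ multiply.

## 6 Summary

We determined, up to a universal constant, the number of yes/no queries needed to identify the mode of a distribution with a prescribed confidence. The lower bound treats the queries about each example as a label tree and compares its entropy with the information it carries. The upper bound is a threshold search in a random label tree, guided by a pilot subtree.

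We counted only queries and did not optimize the constants or the running time. The optimal error under a fixed budget remains to be determined. Other natural directions are finding the top $k$ labels and restricting the questions to a given taxonomy.

## Appendix A. Proofs of the results from Section 4

*Proof of Theorem 2(b).* Let $j$ be close. Some label $j'\in\{2,\dots,j\}$ is output with probability at most $\delta/(j-1)\le1/(2j)$. Let $\eta'$ be $\eta$ with labels 1 and $j'$ exchanged. By symmetry, under $\eta'$ the algorithm outputs label 1 with probability at most $1/(2j)$. By data processing,

$$
\mathrm{KL}_i(\eta')\le I_i\,(\eta_1-\eta_{j'})\ln\frac{\eta_1}{\eta_{j'}}\le I_i\,\frac{(\eta_1-\eta_{j'})^2}{\eta_{j'}}\le8I_i\Delta_j^2 .
$$

Now (3) gives $8\Delta_j^2\,\mathbb E[M]\ge\frac34\ln(2j)-\ln2\ge\frac12\ln j$. The claim follows since $(\ln2)/16\ge1/24$. ∎

*Proof of Theorem 2(c).* Relabel $\eta$ uniformly at random. This does not change $\mathbb E[Q]$, and it makes the mode uniform on $\mathcal L$. For a fixed seed, the halting answer strings form a prefix code. Hence at most $m/2$ labels can be output after fewer than $\lfloor\log m\rfloor$ queries. The mode is among them with probability at most $1/2$, while the algorithm is correct with probability at least $3/4$. So $Q\ge\lfloor\log m\rfloor\ge\frac12\log m$ with probability at least $1/4$. ∎

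*Proof of Proposition 1.* We use the following result of Farrell (1964), in the form stated by Jamieson et al. (2014). Suppose that a sequential test finds the sign of $\mu$ from $T$ independent $\mathcal N(\mu,1)$ observations, with error at most $\delta<1/2$ for every $\mu\ne0$. Then

$$
\limsup_{\mu\to0}\frac{\mathbb E_\mu[T]}{\mu^{-2}\ln\ln\mu^{-2}}\ge2-4\delta .
$$

Symmetrize the given algorithm. Whenever it queries a new example, draw a label from the distribution with the tie. If this is one of the two tied labels, choose between them by the sign of a new Gaussian observation. Up to exchanging these two labels, the examples follow $\eta^\varepsilon$, where $\varepsilon\asymp|\mu|$ for small $\mu$.

The output of the algorithm gives a sign test with error at most $\delta$ and $\mathbb E[T]=2b\,\mathbb E[M]\le2b\,\mathbb E[Q]$. For small $\varepsilon$ we have $\Delta_2^2\asymp b\varepsilon^2$, so $R(\eta^\varepsilon)\asymp b^{-1}\mu^{-2}\ln\ln\mu^{-2}$. The claim follows since $2-4\delta\ge1$. ∎

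## Appendix B. Proofs of the results from Section 5

*Proof of Lemma 3.* Each of the two trees satisfies Lemma 2 except with probability $0.004$. We assume below that both do.

*(S1).* Consider a round of Algorithm 1 with $2^r\eta_1\le2^{-10}r^{-3}$. Each node of $\mathcal W$ has probability at most $2^{-r-9}r^{-3}$. Its count among the $r2^r$ examples is therefore binomial with mean at most $\mu_r=2^{-9}r^{-2}$. Step 2 returns with probability at most $\mu_r$, by Markov's inequality. Step 3 returns with probability at most $2^r\mu_r^{\,r}\le2\mu_r$. The total over these rounds is at most $3\sum_r\mu_r<0.01$.

Now consider the first $r$ with $2^r\eta_1\ge128$, for which $2^r\eta_1<256$. Label 1 is missing from the first batch with probability at most $e^{-128}$. By the Chernoff bound, it occurs fewer than $r$ times in the second batch with probability at most $e^{-16}$. If neither happens, the round returns.

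*(S2).* The pool contains every label of probability at least $\tau/2$, except with probability $(2/\tau)e^{-1/(2\tau)}<0.001$. Every cell lies in a node at depth $D_0$, so $\mathrm{ex}(S)\le\tau^4$. If $t\le\tau^{-4}$, or if the cell is a node at depth $D(t)$, then $\mathrm{ex}(S)\le1/t$, which gives the second inequality. Any other cell contains no label of the pool, so $\eta(S)\le\tau/2+\tau^4\le\tau\le a_j^2$.

*(S3).* Given $J$, each label belongs to $w$ independently with probability $\rho=2^{-8}/k$. If $d_w<d_k$, some label $j<k$ lies in $w$, which has probability at most $2^{-8}$. If $d_w>d_K$, then $K\le m$ and no label $j\le K$ lies in $w$, which has probability at most $e^{-K\rho}=e^{-8}$. By Markov's inequality, $\eta(w)>1/k$ has probability at most $2^{-8}$.

The failure probabilities above sum to less than $0.04$.

Finally, (S1) gives $J<L+7$. Round $r$ uses $O(r2^r)$ queries, so Algorithm 1 uses $O(J2^J)=O(L/\eta_1)=O(A)$. Since $J^3\le2^{J+2}$, (S1) gives $\eta_1\ge4\tau$. The other claims in (8) follow from $\Lambda=O(J)$, $\log k\ge J/2$, and $K\eta_1=O(2^{-J/2})$. ∎

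Before proving Lemmas 4 and 5, we record what a budget of order $F$ guarantees. In a regular setup $\tau\le\eta_1/4$, so

$$
d_2\ge\frac{\Delta_2}2,\qquad d_j=\Delta_j\ \text{ for close }j,\qquad d_j\ge\frac{\sqrt{\eta_1}}4\ \text{ for all other }j\ge2, \tag{10}
$$

where the last case includes $j>m$.

**Lemma 6.** *There is a universal constant $C_1$ such that, in a regular setup, every $t\ge C_1F$ satisfies:*

*(i) $td_2^2\ge784\,\ell(t)$;*

*(ii) $td_k^2\ge784\,\Lambda$;*

*(iii) $\sum_{j\in H}e^{-td_j^2/16}\le10^{-3}$ for every $H\subseteq\{2,\dots,m\}$ with $|H|\le2^\Lambda$.*

*Proof.* (i) Write $t=z\Delta_2^{-2}$ and $\ell_*=\ln(2+|h-\log\Delta_2^{-2}|)$. Then $z\ge C_1(1+\ell_*)$ and $td_2^2\ge z/4$, while $\ell(t)\le8+2\ln(1+\log z)+2\ell_*$. The claim holds for large $C_1$.

(ii) If $k$ is a close label, then $\Lambda/d_k^2=O(\Delta_k^{-2}\log k)=O(B)$. Otherwise $\Lambda/d_k^2=O(L/\eta_1)=O(A)$.

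(iii) Since $t\ge C_1B$, close labels contribute at most $\sum_{j\ge2}j^{-C_1/16}$. Since $t\ge C_1L/(2\eta_1)$, the others contribute at most $2^\Lambda e^{-C_1L/512}$. As $\Lambda=O(L)$ and $L\ge1$, both are small for large $C_1$. ∎

*Proof of Lemma 4.* We analyze each stage as if it were run to completion. Abandoning a stage can only prevent a return. Let $V_1$ be the cell containing label 1, so that $\sqrt{\eta(V_1)}\ge a_1$. Note that $N^{-1/2}\le\min\{\beta,\gamma\}$.

*Returned values are correct.* Let $E_1$ be the event

$$
a_w-\beta\le\theta\le a_w+\gamma+2\beta .
$$

The lower bound is trivial if $a_w=\sqrt\tau$. Otherwise, (5) for the cell of the most probable label in $w$ shows that it fails with probability at most $e^{-\ell(N)}$. By (S2), every cell $V\subseteq w$ has $\sqrt{\eta(V)}\le a_w+\beta$. So the upper bound fails with probability at most $2^\Lambda e^{-N(\gamma+\beta)^2}\le e^{-\ell(N)}$.

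Let $E_2$ be the event that, if step 4 is executed, then $Z_{V^*}<a_1+2\beta$, and also $Z_{V_1}>a_1-\beta$ in case $V_1\in\mathcal V$. The cell $V^*$ is chosen before this scan. Hence, by (S2) and (5), $E_2$ fails with probability at most $2e^{-\ell(N)}$. By (7), both events hold in all stages except with probability $0.004$.

Call a stage *ready* if $d_w\ge8(\gamma+\beta)$. This depends only on $N$ and the setup. On $E_1\cap E_2$, a return implies

$$
a_1+2\beta\ge a_w-\beta+11(\gamma+\beta).
$$

So a returning stage is ready, and $d_K\ge d_w\ge\gamma$ gives $N\ge\Lambda d_K^{-2}$. If in addition $V_1$ has survived step 2, then $V^*=V_1$, because $Z_{V^*}-Z_{V_1}<3\beta$ on $E_2$.

In a ready stage, on $E_1$, the threshold of step 2 satisfies

$$
\theta+3\gamma\le a_w+4\gamma+2\beta\le a_1-d_w/2 .
$$

Put $x=Nd_w^2/(4\Lambda)\ge16$. By (5), $V_1$ is then dropped with probability at most $\sum_{s\ge0}e^{-2^sx}\le2e^{-x}$. Since $x$ doubles with $N$, the sum over all ready stages is at most $4e^{-16}$. Therefore, except with probability $0.005$, any returned pair has $1\in V^*$ and $N\ge\Lambda d_K^{-2}$.

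*A large stage returns.* Let $N$ be the least power of two with $N\ge C_1F$. By Lemma 6(ii), $N\ge\Lambda$, so $N$ is a stage. By Lemma 6 and (S3),

$$
d_2\ge28\beta,\qquad d_w\ge d_k\ge14(\gamma+\beta).
$$

The stage is ready, so $E_1$ holds and $V_1$ survives step 2, except with probability $0.001$.

Consider either of the scans in steps 3 and 4. Distinct cells $V$ have distinct labels $j=\min V$. By (S2), (5), and Lemma 6(iii), except with probability $e^{-8}+10^{-3}$,

$$
Z_{V_1}>a_1-\beta,\qquad Z_V<a_j+\beta+d_j/4\quad\text{for all }V\in\mathcal V\setminus\{V_1\}.
$$

Then $Z_{V_1}-Z_V>3d_j/4-2\beta\ge3\beta$. Also, on $E_1$,

$$
Z_{V_1}-\theta>d_w-\gamma-3\beta\ge11(\gamma+\beta).
$$

Hence the completed stage returns except with probability $0.004$.

*The large stage is not abandoned.* As in the bound for $E_1$, we have $\theta\ge a_w-\gamma$ except with probability $e^{-\Lambda}$. On this event, the threshold is at least $a_K+2\gamma$.

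By (S2), a cell with $\min V\ge K$ has $\sqrt{\eta(V)}\le a_K+\gamma$. It therefore survives the scan of length $2^sN/\Lambda$ with probability at most $e^{-2^s}$. The other cells have total probability at most $2K\eta_1$. So after this scan the expected value of $\eta(\bigcup\mathcal V)$ is at most $2K\eta_1+e^{-2^s}$. After the last scan of step 2, it is at most $2K\eta_1+e^{-\Lambda}$.

The scans in steps 2–4 have total length at most $4N$. By (4) and (8), their expected cost on this event is at most

$$
4N(1+2\Lambda K\eta_1)+N+N\sum_{s\ge0}2^{s+1}e^{-2^s}+2N\Lambda e^{-\Lambda}=O(N).
$$

Step 1 has expected cost $O(N)+N(1+\Lambda/k)=O(N)$, by (S3) and (8). By Markov's inequality, there is a universal $C_0$ for which the stage exceeds $C_0N$ queries with probability at most $0.006$.

The three failure probabilities sum to less than $0.02$. Outside these failures, the search returns a correct pair no later than this stage, where $N\le2C_1F$, and it uses at most $2C_0N=O(F)$ queries. ∎

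*Proof of Lemma 5.* (a) While the mode is in $U$, the scanned set $S$ containing it satisfies $\eta(S)\ge\eta_{\hat y}$. Its removal in round $s$ requires an upward deviation of $Z_{\{\hat y\}}$, or a downward deviation of $Z_S$, of at least $\sqrt{\lambda_s/t_s}$. The $t_s$ are distinct powers of two. By (5) and (7), the probability that this ever happens is at most

$$
2\sum_se^{-\lambda_s}\le2\delta\Big(\sum_{s\ge0}e^{-s-2}+10^{-3}\Big)\le\delta .
$$

(b) Write $\lambda=\ln(1/\delta)\ge1$. Consider a set $S\subseteq U$ scanned in round $s$, and let $j=\min S\ge2$. By (S2), $\sqrt{\eta_1}-\sqrt{\eta(S)}\ge d_j-t_s^{-1/2}$.

Suppose that $t_sd_j^2\ge36\lambda_s$. Then $t_s^{-1/2}+2\sqrt{\lambda_s/t_s}\le d_j/2$. So $S$ stays in $U$ only if $Z_{\{1\}}$ deviates downward, or $Z_S$ upward, by at least $d_j/4$. By (5),

$$
\mathbf P(S\text{ stays})\le2e^{-t_sd_j^2/16}. \tag{11}
$$

Whether or not $t_sd_j^2\ge36\lambda_s$, this probability is therefore at most $f_s(d_j)$, where

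$$
f_s(d)=\min\big\{1,\ 2\exp(3\lambda_s-t_sd^2/16)\big\}.
$$

*Termination.* Let $T$ be the least power of two that is at least $\max\{2C_1F,\,288\lambda\Delta_2^{-2}\}$. Then $N\le T=O(F+A\lambda)$, and $T=t_s$ for some $s$. By (10) and Lemma 6(i),

$$
Td_2^2\ge36(\lambda+\ell(T))\ge36\lambda_s.
$$

So (11) applies to all sets in this round. By Lemma 6(iii), the algorithm has halted by the end of this round except with probability $0.002$.

*Cost.* We first show that

$$
\sum_{s\ge0}t_sf_s(d)=O(\lambda/d^2)\qquad\text{for all }d\ge d_K. \tag{12}
$$

Let $u_s=t_sd^2$. Since $N\ge\Lambda d_K^{-2}$, we have $u_s\ge2^s$, and thus $\lambda_s\le\lambda+2+\log u_s$. There is therefore a universal $C$ such that $f_s(d)\le e^{-u_s/32}$ whenever $u_s\ge C\lambda$. As the $u_s$ double,

$$
\sum_su_sf_s(d)\le2C\lambda+\sum_su_se^{-u_s/32}=O(\lambda),
$$

which proves (12).

We now split the sets scanned in round $s$ according to $j=\min S$, using (S2) and (10).

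- Sets with $j<K$ have total probability at most $2K\eta_1$.
- A set with a close $j\ge K$ has probability at most $2\eta_j$, and $d_j=\Delta_j\ge d_K$.
- The remaining sets have total probability at most 1, and $d_j\ge\bar d:=\max\{d_K,\sqrt{\eta_1}/4\}$.

Hence, after round $s$,

$$
\mathbb E[\eta(U)]\le2K\eta_1+2\sum_{j\ge K,\ j\text{ close}}\eta_jf_s(\Delta_j)+f_s(\bar d).
$$

Round 0 has expected cost $O(t_0\Lambda)=O(N)$. By (4), round $s+1$, including the construction of its cells, has expected cost at most $O(t_s)+2t_s\Lambda(\eta_1+\mathbb E[\eta(U)])$. Summing over the rounds of length at most $T$, and using (8), (12), and (1), we obtain

$$
O(T)+O\Big(L\lambda\Big(\sum_{j\ge2}\frac{\eta_j}{\Delta_j^2}+\frac1{\eta_1}\Big)\Big)=O(F+A\lambda).
$$

By Markov's inequality, the cost of these rounds exceeds 200 times this bound with probability at most $0.005$. Together with the termination bound, this proves (b). ∎
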